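\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}

\title{Performative Privacy Thresholds:\\ A Proof by a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users abandon a platform that exposes their data, adding noise can pay for itself by keeping them. Mukherjee, Cyffers and Chevaleyre recently modeled this feedback and gave an explicit level of Gaussian noise above which the expected population does not shrink. Their proof follows the classical calibration of the Gaussian mechanism: it computes the leakage probability, passes to the worst record, and solves a quadratic inequality. In this work, we replace these three steps by a single multiplication. Twice the privacy loss is a product of two factors, one bounded by the assumption on the noise level and the other by an event of exactly the required probability. The proof is self-contained, takes a few lines, and covers both mean estimation and ridge regression. For mean estimation, we also obtain a slightly smaller threshold.
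\end{abstract}

\section{Introduction}

A platform that learns from personal data needs its users to come back. Differential privacy (DP) \citep{dmns} limits what each release reveals about them, at the price of noise. In a single release, this noise can only hurt accuracy. Over many releases, it also affects who supplies the next dataset, which makes the problem \emph{performative} \citep{perdomo}.

\citet{mcc} capture this effect with two parameters. A user whose record is leaked leaves with probability $q$, and a user whose record is not leaked brings in a newcomer with probability $r$. Their central result (their Theorem~2) concerns the mean of $N_t$ records clipped to norm $R$, released with Gaussian noise of variance $\gamma^2/N_t$ per coordinate. A record counts as leaked when its membership log-likelihood ratio $\Lambda$ exceeds $\tau$. They prove that the expected population does not decrease whenever
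\begin{equation}\label{eq:target}
\gamma\ \ge\ \gamma_c\triangleq\frac{2R\sqrt{N_t}}{N_t-1}\cdot\frac{L+K}{2\tau},
\end{equation}
where, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:KL}
K\triangleq\Phi^{-1}\Big(\frac{q}{q+r}\Big),\qquad L\triangleq\sqrt{K^2+2\tau}.
\end{equation}

In this work, we prove this theorem without computing the leakage probability. Earlier arguments determine the set of noise values that expose a record, and then tune the noise until this set is small enough. We instead fix in advance an event of probability $q/(q+r)$, and check that it protects the record. The check is the identity $(L-K)(L+K)=2\tau$. We contribute the following:
\begin{itemize}[leftmargin=*,nosep]
\item We give a short proof of the threshold \eqref{eq:target}, for all values of the parameters and every data distribution (Section~\ref{sec:mean}). It relies on no earlier privacy result.
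\item We lower the threshold by the factor $(N_t-1)/N_t$, and show that no smaller factor works for all $q$ and $r$.
\item We recover the two companion thresholds of \citet{mcc}, for randomized response (Section~\ref{sec:rr}) and ridge regression (Section~\ref{sec:ridge}). Our three theorems carry the same numbers as theirs.
\end{itemize}

\section{Related work}

\paragraph{Participation dynamics.}
Performative prediction \citep{perdomo} studies models that influence their own future data, and \citet{hashimoto} consider users who leave after receiving poor predictions. The model in which leakage drives departures is due to \citet{mcc}, as are the three thresholds and the balance between departures and arrivals that underlies them. Their notion of leakage comes from membership inference \citep{shokri}.

\paragraph{Calibrating the Gaussian mechanism.}
The factor $(L+K)/(2\tau)$ predates this model. It is the constant of \citet[Theorem~3]{leny} for $(\epsilon,\delta)$-DP, taken at $\epsilon=\tau$ and $\delta=r/(q+r)$. Their argument bounds the tail of the privacy loss, and is the shortest earlier route to \eqref{eq:target} that we know. It ends at an inequality for a Gaussian tail, whose solution is left to the reader; \citet[Lemma~3]{vinterbo} writes that calculation out. \citet{balle} give the exact calibration for $(\epsilon,\delta)$-DP, a weaker requirement than the tail bound needed here.

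\paragraph{Bounding the privacy loss on an event.}
Expanding the Gaussian log-likelihood ratio and projecting the noise on one direction are standard, and we borrow both. The idea of bounding the loss on a likely event for the noise also appears in \citet[Theorem~A.1]{dr}. There, the event is found by solving for the noise and its probability is then estimated, which leads to a different constant and the restriction $\epsilon<1$. What we add is the choice of the quantile event as the starting point, together with the factor-by-factor bound that yields the exact constant.

\section{Bernoulli estimation with randomized response}\label{sec:rr}

We begin with the binary case, which isolates the role of $q$ and $r$. Throughout the paper, $q,r\in(0,1]$, the number of users at round $t$ is $N_t$, and the \emph{growth factor} is $C_t\triangleq\E[N_{t+1}\mid N_t]/N_t$.

\paragraph{Population evolution.}
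A leaked user leaves with probability $q$ and otherwise stays. An unleaked user stays, and recruits one newcomer with probability $r$. Hence a user who is leaked with probability $p$ changes the population, on average, by
\begin{equation}\label{eq:balance}
r(1-p)-qp.
\end{equation}

\paragraph{Randomized response.}
Each user reports a private bit truthfully with probability $\frac12+\beta=e^\epsilon/(1+e^\epsilon)$, and flips it otherwise \citep{warner}. A truthful report counts as a leak.

\begin{theorem}[Growth Threshold for Randomized Response]\label{thm:rr}
We have $C_t\ge1$ if and only if $\epsilon\le\ln(r/q)$, that is, if and only if $\beta\le\frac{r-q}{2(q+r)}$.
\end{theorem}

The proof is in Appendix~\ref{app:rr}. At the threshold, each user is protected by a coin that succeeds with probability $q/(q+r)$. In the next section, we find the same coin inside the Gaussian noise.

\section{Mean estimation under membership inference}\label{sec:mean}

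\subsection{Setting}

Fix a round $t$ with $N=N_t\ge2$ users, whose records form the dataset $Z_t$. The platform computes a statistic $m\in\mathbb{R}^d$ of $Z_t$ and, for a noise scale $\gamma>0$, releases
\begin{equation}\label{eq:release}
o=m+\sigma g,\qquad \sigma\triangleq\gamma/\sqrt N,
\end{equation}
where $g\sim\mathcal N(0,I_d)$ is independent of $Z_t$. Let $m_{-i}$ be the same statistic computed without record $i$. The log-likelihood ratio of $\mathcal N(m,\sigma^2I_d)$ against $\mathcal N(m_{-i},\sigma^2I_d)$ at the release is
\begin{equation}\label{eq:llr}
\Lambda_i=\frac{\|o-m_{-i}\|^2-\|o-m\|^2}{2\sigma^2}.
\end{equation}
User $i$ is leaked if $\Lambda_i>\tau$, for a fixed tolerance $\tau>0$, and the population then evolves as in Section~\ref{sec:rr}. In mean estimation, the records $z_1,\dots,z_N$ have been clipped to Euclidean norm at most $R$, and
\[
m=\frac1N\sum_{j}z_j,\qquad m_{-i}=\frac1{N-1}\sum_{j\ne i}z_j.
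\]

\subsection{A General Criterion for Growth}

The argument uses only how far one record can move the statistic.

\begin{lemma}[Growth from Bounded Shifts]\label{lem:main}
If $\|m-m_{-i}\|\le\Delta$ for all $i$ and $\gamma\ge\sqrt N\,\Delta\,\frac{L+K}{2\tau}$, then $\E[N_{t+1}\mid Z_t]\ge N$.
\end{lemma}

To see why, let $s=\|m-m_{-i}\|/\sigma$, and let $G$ be the coordinate of $g$ in the direction of $m-m_{-i}$. The hypothesis gives $s\le L-K$. On the event $G\le K$, which has probability $q/(q+r)$, we get
\begin{equation}\label{eq:key}
\boxed{\,2\Lambda_i=s\,(s+2G)\le(L-K)(L+K)=2\tau.\,}
\end{equation}
This event is therefore the protecting coin of Section~\ref{sec:rr}. The full proof, in Appendix~\ref{app:mean}, only spells out these lines.

\subsection{The Clipped Mean Case}

One record moves a clipped mean by at most $2R/N$, which gives the main result.

\begin{theorem}[Noise Threshold for Mean Estimation]\label{thm:mean}
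For every data distribution, $C_t\ge1$ whenever
\[
\gamma\ \ge\ \gamma_c'\triangleq\frac{2R}{\sqrt{N_t}}\cdot\frac{L+K}{2\tau}=\frac{N_t-1}{N_t}\,\gamma_c.
\]
In particular, $C_t\ge1$ whenever $\gamma\ge\gamma_c$.
\end{theorem}

The small gain over $\gamma_c$ comes from comparing $z_i$ with the mean of the other records, instead of the mean of all records.

\begin{remark}[Comparison with Earlier Proofs]
The arguments of \citet{leny}, \citet{vinterbo} and \citet{mcc} start, like ours, from the expression for $\Lambda_i$. They then need three steps:
\begin{enumerate}[label=(\roman*),nosep]
\item solve $\Lambda_i>\tau$ for the noise, to obtain the leakage probability $1-\Phi(\tau/s-s/2)$ when $s>0$;
\item use the monotonicity of this expression in $s$ to pass to the largest shift;
\item invert $\Phi$, solve the resulting quadratic inequality, and select the admissible root.
\end{enumerate}
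Inequality \eqref{eq:key} replaces all three. It never divides by $s$, so a record located at the mean is not a special case, and it holds for either sign of $K$.
\end{remark}

Read in the opposite direction, the same product shows that the new prefactor cannot be lowered. The proof of Theorem~\ref{thm:mean} does not use this complement.

\begin{proposition}[Sharpness of the Prefactor]\label{prop:sharp}
Fix $N_t\ge2$, $R$, $\tau$, $q$ and $c\in(0,1)$. Let the records be independent $\mathcal N(0,1)$ variables clipped to $[-R,R]$. For all sufficiently small $r>0$, the noise scale $\gamma=c\gamma_c'$ gives $C_t<1$.
\end{proposition}

\section{Linear regression under membership inference}\label{sec:ridge}

Lemma~\ref{lem:main} applies to a learned parameter just as well as to a mean. Let the records be pairs $(x_j,y_j)$, clipped so that $\|x_j\|\le R$ and $|y_j|\le Y$. For $\lambda>0$, the statistic in \eqref{eq:release} is now the ridge estimator
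\[
m=\operatorname*{arg\,min}_{\theta\in\mathbb{R}^d}\ \sum_{j}(y_j-x_j^\top\theta)^2+\lambda\|\theta\|^2,
\]
and $m_{-i}$ minimizes the same objective with the $i$th term removed.

\begin{theorem}[Noise Threshold for Ridge Regression]\label{thm:ridge}
For every data distribution, $C_t\ge1$ whenever
\[
\gamma\ \ge\ \sqrt{N_t}\,\Delta_{\max}\,\frac{L+K}{2\tau},\qquad
\Delta_{\max}\triangleq\frac{RY}{\lambda}\Big(1+R\sqrt{\frac{N_t}{\lambda}}\Big).
\]
\end{theorem}

The only additional input is the bound $\|m-m_{-i}\|\le\Delta_{\max}$, for which we reproduce the argument of \citet{mcc} in Appendix~\ref{app:ridge}. Leverage scores, the Sherman--Morrison formula and a second computation of the leakage probability are no longer needed.

\section{Discussion and future work}

All three thresholds express one condition: each user should be protected with probability at least $q/(q+r)$. Randomized response supplies this protection through an explicit coin. The Gaussian mechanism supplies it through one coordinate of its noise, and a difference of squares gives the noise level required.

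Like the theorems they reprove, our results concern the expected change over one round. We do not revisit the branching-process analysis or the long-term error estimates of \citet{mcc}. For the Gaussian mechanism, the protecting events of different users are correlated, since they involve the same noise vector. This has no effect on expectations, but it matters for the probability of extinction. Describing that probability near the threshold is a natural next step.

\section*{Ethics statement}
This work is purely mathematical and uses no personal data.

\section*{Reproducibility statement}
There are no experiments. Appendices~\ref{app:rr}--\ref{app:ridge} prove every stated result.

\appendix

\section{Proofs from Section~\ref{sec:rr}}\label{app:rr}

\begin{restated}{Theorem~\ref{thm:rr}}
We have $C_t\ge1$ if and only if $\epsilon\le\ln(r/q)$, that is, if and only if $\beta\le\frac{r-q}{2(q+r)}$.
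\end{restated}

\begin{proof}
Summing \eqref{eq:balance} over the users, with $p=\frac12+\beta=\frac{e^\epsilon}{1+e^\epsilon}$, gives
\[
C_t-1=\frac{r-qe^\epsilon}{1+e^\epsilon}=\frac{r-q}{2}-\beta(q+r).\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:mean}}\label{app:mean}

\subsection{The Noise Threshold}

\begin{restated}{Lemma~\ref{lem:main}}
If $\|m-m_{-i}\|\le\Delta$ for all $i$ and $\gamma\ge\sqrt N\,\Delta\,\frac{L+K}{2\tau}$, then $\E[N_{t+1}\mid Z_t]\ge N$.
\end{restated}

\begin{proof}
By \eqref{eq:KL}, $L>|K|$ and $(L-K)(L+K)=2\tau$. Condition on $Z_t$, fix a user $i$, and write $m-m_{-i}=\sigma s u$ with $s\ge0$ and $u$ a unit vector. The hypothesis gives $s\le\sqrt N\Delta/\gamma\le L-K$.

The variable $G=\langle g,u\rangle$ is standard normal, so $G\le K$ with probability $\frac q{q+r}$. On this event $s+2G\le L+K$, and \eqref{eq:llr} gives
\[
2\Lambda_i=\|g+su\|^2-\|g\|^2=s(s+2G)\le s(L+K)\le(L-K)(L+K)=2\tau.
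\]
Thus user $i$ is unleaked with probability at least $\frac q{q+r}$, and leaked with probability at most $\frac r{q+r}$. The expected change in population due to this user is at least $r\cdot\frac q{q+r}-q\cdot\frac r{q+r}=0$. Sum over $i$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:mean}}
For every data distribution, $C_t\ge1$ whenever $\gamma\ge\gamma_c'=\frac{2R}{\sqrt{N_t}}\cdot\frac{L+K}{2\tau}$, and in particular whenever $\gamma\ge\gamma_c$.
\end{restated}

\begin{proof}
We have $m-m_{-i}=(z_i-m_{-i})/N$, and both $z_i$ and $m_{-i}$ have norm at most $R$. Apply Lemma~\ref{lem:main} with $\Delta=2R/N$, and average over $Z_t$.
\end{proof}

\subsection{Sharpness}

\begin{restated}{Proposition~\ref{prop:sharp}}
Fix $N_t\ge2$, $R$, $\tau$, $q$ and $c\in(0,1)$. Let the records be independent $\mathcal N(0,1)$ variables clipped to $[-R,R]$. For all sufficiently small $r>0$, the noise scale $\gamma=c\gamma_c'$ gives $C_t<1$.
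\end{restated}

\begin{proof}
Fix $i$ and keep the notation above. With probability $\Phi(-R)^N$, we have $z_i=R$ and $z_j=-R$ for all $j\ne i$. In that case $m-m_{-i}=2R/N$, so $s=(L-K)/c>c(L-K)$. If moreover $G>cK$, then $s+2G>c(L+K)$, and
\[
2\Lambda_i=s(s+2G)>\frac{L-K}{c}\cdot c(L+K)=2\tau.
\]
Each user is therefore leaked with probability $p\ge\Phi(-R)^N\Phi(-cK)$. As $r\to0$ we have $K\to\infty$, and $\Phi(-cK)/\Phi(-K)\to\infty$ by l'H\^opital's rule. For small $r$, it follows that $p>\Phi(-K)=\frac r{q+r}$, so \eqref{eq:balance} is negative.
\end{proof}

\section{Proofs from Section~\ref{sec:ridge}}\label{app:ridge}

\begin{restated}{Theorem~\ref{thm:ridge}}
For every data distribution, $C_t\ge1$ whenever $\gamma\ge\sqrt{N_t}\,\Delta_{\max}\frac{L+K}{2\tau}$, where $\Delta_{\max}=\frac{RY}{\lambda}\big(1+R\sqrt{N_t/\lambda}\big)$.
\end{restated}

\begin{proof}
Let $A=\lambda I_d+\sum_jx_jx_j^\top$, so that $\|A^{-1}\|\le1/\lambda$. The two minimizers satisfy
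\[
Am=\sum_jx_jy_j,\qquad (A-x_ix_i^\top)\,m_{-i}=\sum_{j\ne i}x_jy_j.
\]
Subtracting gives $A(m-m_{-i})=x_i(y_i-x_i^\top m_{-i})$. Comparing the leave-one-out objective at $m_{-i}$ and at $0$ gives $\lambda\|m_{-i}\|^2\le NY^2$. Hence
\[
\|m-m_{-i}\|\le\frac R\lambda\Big(Y+RY\sqrt{N/\lambda}\Big)=\Delta_{\max}.
\]
Apply Lemma~\ref{lem:main} with $\Delta=\Delta_{\max}$, and average over $Z_t$.
\end{proof}

\end{document}
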